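# A Sharp Shapley–Folkman Bound for Nonconvex Feedback Control with Stagewise Independent Random Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $N$ heterogeneous nonlinear systems that share $S$ resources over $K$ stages, with budgets revealed online along a finite scenario tree. Local state and input sets are finite but of any size, individual consumptions are bounded, and imbalances incur a convex Lipschitz penalty. The gap between this problem and its convexification can be of order $\sqrt N$. For fixed $K\ge2$, $S$ and Lipschitz constant, we determine the order of the worst-case gap for *every* law of i.i.d. budget vectors. When their entries are independent, the order is $\sqrt N\,Q(\sqrt N)$, where $Q$ is their Lévy concentration function. Thus the gap is bounded independently of $N$ if the entries are spread evenly over a range of order $N$. No nondegeneracy or uniqueness assumption is needed, and a predictive controller with distributed rounding attains the bound. We also treat dependent budgets with a smooth joint law, and hard constraints when agents can idle and budgets are at least proportional to $N$.

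**Keywords:** Distributed optimization and MPC; multi-agent systems; duality gap; weakly coupled Markov decision processes

## 1. INTRODUCTION

Large networks of nonconvex systems are often controlled by solving a convexified problem and correcting its solution. Camisa and Notarstefano (2019) propose this approach for distributed Model Predictive Control (MPC). Its appeal is that the number of corrections depends on the number of coupling constraints and not on the number $N$ of agents. This is an open-loop property. Under feedback, every scenario brings its own coupling constraints, and counting them gives nothing useful. We ask when a loss independent of $N$ survives in closed loop.

Related work falls into two groups. The first builds on the Shapley–Folkman lemma. Duality gap bounds appear in Aubin and Ekeland (1976) and Bertsekas et al. (1983). Feasible solutions are recovered from restricted problems in Vujanic et al. (2016), Camisa et al. (2020) and Dubois-Taine and d'Aspremont (2024). In the two-stage scheme of Camisa and Notarstefano (2021), the bound on the number of corrected agents grows linearly with the number of scenarios. Bonnans et al. (2023) obtain a bounded total gap by randomization when the coupling cost is smooth on the scale of the population, which excludes exact penalties.

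The second group concerns weakly coupled Markov decision processes. With a common exogenous signal, Brown and Zhang (2022) prove a total gap $O(\sqrt N)$. Zhang et al. (2025) and Narasimha and Gast (2025) obtain this order per stage, the latter up to a logarithm, for heterogeneous agents in the long run. Bounded gaps are proved for identical agents under nondegeneracy of the relaxed solution (Zhang and Frazier, 2021; Gast et al., 2022); see Hong et al. (2026) for the average-reward criterion. Without nondegeneracy, the gap can have order $\sqrt N$. Yan et al. (2025) therefore use a Gaussian refinement of the relaxation, under a uniqueness assumption.

Our contribution is to show that unpredictability of the budgets can replace structural assumptions on the agents. The results hold in the set-up of Section 2.

- For stagewise independent budgets, one modulus of their law bounds the gap, with constants polynomial in $K$ and $S$ (Theorem 7).
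- The bound does not depend on $N$ when the entries are independent and evenly spread over a range of order $N$. Under a Doeblin condition, the bound per stage does not depend on $K$ either (Corollary 8).
- For i.i.d. budgets and fixed $K\ge 2$ and $S$, the modulus gives the exact order of the worst-case gap, law by law (Theorem 9).
- Theorems 10 and 11 cover hard constraints with idle inputs, and dependent budgets with a smooth joint law.

This is not a genericity phenomenon. If the same random budget is announced one stage early, the gap can return to order $\sqrt N$ (Section 5).

Some ingredients are borrowed. Random right-hand sides are known to smooth two-stage recourse functions (Wets, 1974) and to make mixed-integer recourse nearly convex (Romeijnders et al., 2016). Re-solving is studied in Gast et al. (2022). Our rounding randomizes the sequential pivoting of Bárány and Grinberg (1981), and it is analyzed by Lindeberg's replacement method. The new step is Proposition 5: $S$ random numbers per stage make the multistage value function nearly affine in *every* direction of the population state, whatever its dimension.

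Section 2 gives the set-up, Section 3 the method, and Section 4 the algorithm and theorems. Section 5 contains the lower-bound examples. The remaining proofs are in the Appendix.

## 2. OPTIMIZATION SET-UP AND PRELIMINARIES

### 2.1 Distributed Nonlinear Optimal Control in Closed Loop

At the start of stage $k\in\{0,\dots,K-1\}$, all agents observe a budget $b_k\in\mathbb R^S$ and a signal $\omega_k$. The signal models forecasts, prices or weather, and it includes all earlier signals. Let $H_k=(\omega_j,b_j)_{j\le k}$. A sequence is *adapted* if its $k$-th term is a function of $H_k$.

Agent $i$ starts from a given state and evolves as
$$z_i(k+1)=h_{i,k}\big(z_i(k),u_i(k),\omega_k,d_i(k)\big),\qquad u_i(k)\in U_{i,k}(z_i(k),\omega_k).$$
The private disturbances $d_i(k)$ may be absent. They are independent of each other and of the signals and budgets. The cost $\ell_{i,k}$ and the consumption $g_{i,k}$ are functions of $(z_i(k),u_i(k),\omega_k)$. The problem is
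$$J^\star=\min\ \mathbb E\sum_{k=0}^{K-1}\Big[\sum_{i=1}^N\ell_{i,k}+\Phi_k\Big(\sum_{i=1}^N g_{i,k}-b_k\Big)\Big],\tag{1}$$
over all causal policies, including centralized and randomized ones. The following assumption holds throughout.

**Assumption 1.** State sets and input sets are finite and nonempty, and all disturbances, signals and budgets take finitely many values. Consumptions lie in $[0,1]^S$. Each $\Phi_k$ is convex and $\Lambda$-Lipschitz for $\|\cdot\|_1$. □

To account for mixing, choose $\alpha\in[0,1)$ and probability vectors $q_{i,k}(\cdot\mid\omega_k)$ such that the transition probabilities satisfy
$$P_{i,k}(\cdot\mid z,u,\omega_k)\ge\alpha\,q_{i,k}(\cdot\mid\omega_k)\quad\text{for all }i,k,z,u,\omega_k.$$
Set $\tau=\min\{K,\lceil1/\alpha\rceil\}$. The choice $\alpha=0$, $\tau=K$ is always available, in particular for deterministic systems.

### 2.2 Problem Relaxation

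A *population* $\mu$ is a nonnegative vector indexed by the disjoint union of the agents' state sets. Its mass is denoted by $|\mu|$. The actual states at stage $k$ define a population $\mu_k$ with one unit entry per agent.

A *mixed input* for $\mu$ is a vector $x(z,u)\ge0$, indexed by admissible pairs, with $\sum_u x(z,u)=\mu(z)$. Cost and consumption extend linearly to $\ell(x)$ and $g(x)$. The next population is $Tx+\alpha q$, where $q$ stacks the vectors $q_{i,k}$ and $T$ is the linear map with the nonnegative kernels $P_{i,k}-\alpha q_{i,k}$. When each agent has unit mass, this is the expected next population, whatever $\alpha$ was chosen.

Fix $k$ and $H_{k-1}$. A *plan* from $\mu$ is an adapted sequence $x_k,\dots,x_{K-1}$ of mixed inputs obeying this recursion. Plans form a polytope $\mathcal X(\mu)$. For an adapted extra load $y$, define
$$C(x,y)=\mathbb E\Big[\sum_{j\ge k}\big(\ell(x_j)+\Phi_j(g(x_j)+y_j-b_j)\big)\Bigm|H_{k-1}\Big],\qquad V_k(\mu)=\min_{x\in\mathcal X(\mu)}C(x,0).$$
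The convexified value is $J^{\rm conv}=V_0(\mu_0)$. For any policy, the conditional laws of the state–input pairs given $H_k$ form a plan. Jensen's inequality then gives $J^{\rm conv}\le J^\star$.

This relaxation takes the convex hull of each agent's cost and consumption profiles jointly. For linear costs and couplings, it agrees with that of Camisa and Notarstefano (2019). For nonlinear costs, joint convexification is necessary. For example, minimizing $\sum_i x_i^2$ over the hulls of the sets $\{-1,1\}$ leaves every agent infeasible.

With $V_K=0$, dynamic programming gives $V_k(\mu)=\mathbb E[W_k(\mu,b_k)\mid H_{k-1}]$, where
$$W_k(\mu,c)=\min_{x}\big\{\ell(x)+\Phi_k(g(x)-c)+V_{k+1}(Tx+\alpha q)\big\}\tag{2}$$
and $x$ ranges over the mixed inputs for $\mu$. The function $W_k(\mu,\cdot)$ is the optimal cost of an allocation, as in primal decomposition. It is convex and $\Lambda$-Lipschitz. Its dependence on $H_k$ is suppressed.

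### 2.3 Budget Model

**Assumption 2.** Given the whole signal sequence, the budgets $b_0,\dots,b_{K-1}$ are independent, and the law of $b_k$ depends only on $\omega_k$. □

Under this assumption, the functions $W_k$ and $V_{k+1}$ depend on the history only through $\omega_k$. Write
$$\Delta_{r,s}W(b)=W(b+re_s)-2W(b)+W(b-re_s),$$
and define the modulus
$$m(r)=\sup\ \mathbb E[\Delta_{r,s}W(b_k)\mid\omega_k].$$
The supremum is over $k\ge1$, values of $\omega_k$, resources $s$, and convex functions $W$ that are 1-Lipschitz for $\|\cdot\|_1$. Similarly, let
$$Q(r)=\sup\ \mathbb P(|b_{k,s}-a|\le r\mid\omega_k),$$
where the supremum is over $k\ge1$, $\omega_k$, $s$ and $a\in\mathbb R$.

**Lemma 3.** The function $m$ is nondecreasing, and $m(nr)\le n^2m(r)$ for integers $n\ge1$. If the entries of each $b_k$ are independent given $\omega_k$, then
$$\tfrac12\, rQ(r)\le m(r)\le2rQ(r).\qquad\square$$

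## 3. APPROACH FOR NONCONVEX SOLUTION

*Approach idea:* round the current inputs so as to preserve only the $S$ current constraints. The effect on future constraints is absorbed by the same response that the network already has to future budget fluctuations.

### 3.1 Randomly Restricted Problem

Fix an integer $r\ge0$. In the predictions, replace each $b_k$ with $k\ge1$ by $b_k-\sigma_k$. The vectors $\sigma_k$ are uniform on $\{-r,\dots,r\}^S$ and independent of each other and of everything else. They are never applied to the real system.

Denote the resulting objects by $\tilde V_k$, $\tilde W_k$ and $\tilde m$. For $r=0$, they are the original ones.

**Lemma 4.** Let Assumption 2 hold and $r\ge1$. Then
$$\tilde m(1)\le\frac{2m(r)}{r^2},\qquad \tilde W_0\le W_0+\tfrac12K\Lambda S\,m(r).\qquad\square$$

### 3.2 Procedure for Solution Correction

Given a mixed input for $\mu_k$, call an agent *undecided* if it gives positive weight to more than one input.

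> **Procedure ROUND$(x)$**
>
> Set $I=\emptyset$. **For** $i=1,\dots,N$:
> 1. Add $i$ to $I$.
> 2. Form the polytope of mixed inputs of the agents in $I$ that keep their total consumption unchanged and do not enlarge their supports.
> 3. Write their current mixed input as a convex combination of vertices. Replace it by a vertex drawn with these weights.
> 4. Keep in $I$ only the undecided agents.

A vertex has at most $|I|+S$ positive entries. Hence at most $S$ agents remain in $I$ after each iteration, and they have at most $2S$ positive entries in total. The output $x'$ satisfies $\mathbb Ex'=x$ and $g(x')=g(x)$.

### 3.3 Preliminary Analysis

Let $e_{js}$ be the unit load on resource $s$ at stage $j$. Fix $k$ and $H_{k-1}$. We say that $V_k$ has *reserve constant* $\kappa$ if the following holds. For every population with $|\mu|\le N$, every $j\ge k$, every $s$ and every integer $h\ge1$, there are plans $x^\pm\in\mathcal X(\mu)$ that **coincide before stage $j$** and satisfy
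$$C(x^+,he_{js})+C(x^-,-he_{js})\le2V_k(\mu)+\kappa h^2.\tag{3}$$

**Proposition 5.**

(i) Under Assumption 2, each $V_k$ with $k\ge1$ has reserve constant $\Lambda m(1)$.

(ii) If $V_k$ has reserve constant $\kappa$ and $|\mu|\le N$, there is a linear function $\psi$ such that
$$0\le V_k(\mu+\nu)-V_k(\mu)-\psi(\nu)\le\kappa(S\tau n)^2$$
for every integer $n\ge1$ and every population $\nu$ with $|\nu|\le n$. □

**Proposition 6.** Suppose that $V_{k+1}$ has reserve constant $\kappa$. Set $G(x)=\ell(x)+V_{k+1}(Tx+\alpha q)$, and let $x$ be a mixed input for $\mu_k$. Expectations below are conditional on the present.

(i) The output of ROUND satisfies $\mathbb E\,G(x')\le G(x)+4\kappa S^4\tau^2N$.

(ii) If the agents draw their inputs independently from $x$, then
$$\mathbb E\Big[\sum_i\ell_{i,k}+V_{k+1}(\mu_{k+1})\Big]\le G(x)+\kappa S^2\tau^2N.\qquad\square$$

Both propositions also apply to the randomly restricted problem.

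## 4. DISTRIBUTED PREDICTIVE CONTROL FOR NONCONVEX PROBLEMS

### 4.1 Algorithm Description and Implementation

> **Algorithm RR-MPC** (randomly restricted MPC), with parameters $r$ and $\varepsilon\ge0$
>
> **For** $k=0,\dots,K-1$:
> 1. Observe $\omega_k$, $b_k$ and the local states.
> 2. Compute an $\varepsilon$-optimal mixed input $x$ for $\tilde W_k(\mu_k,b_k)$.
> 3. Compute $x'=\mathrm{ROUND}(x)$.
> 4. Apply $x'$. The undecided agents draw their inputs independently.

Step 2 is a constraint-coupled convex program, the class addressed by the distributed method of Notarnicola and Notarstefano (2019). Its size is proportional to that of the remaining prediction tree, which can be exponential in $K$. We make no claim about its running time.

Step 3 runs on any connected undirected graph. A token carrying $O(S^2)$ numbers visits the agents, and the decisions are returned to their owners. This step uses neither dynamics nor costs.

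### 4.2 Theoretical Properties of the Algorithm

Let $J^{\rm alg}$ be the expected cost of RR-MPC. Since $J^{\rm conv}\le J^\star\le J^{\rm alg}$, a bound on $J^{\rm alg}-J^{\rm conv}$ controls both the gap and the suboptimality of the controller.

**Theorem 7.** Let Assumptions 1 and 2 hold. With $r=\lceil\sqrt N\rceil$,
$$J^{\rm alg}-J^{\rm conv}\le K\big[\varepsilon+\Lambda S^2+42\,\Lambda S^4\tau^2\,m(\sqrt N)\big].$$
With $r=0$, the same bound holds with $42\,m(\sqrt N)$ replaced by $5N m(1)$. □

**Corollary 8.** Suppose also that, for $k\ge1$ and given $\omega_k$, the entries of $b_k$ are independent and each lies in any unit interval with probability at most $1/(\gamma N)$. With $r=0$,
$$J^{\rm alg}-J^{\rm conv}\le K\big[\varepsilon+\Lambda S^2+20\,\Lambda S^4\tau^2/\gamma\big].$$
This bound is independent of $N$. If $\alpha>0$, the gap per stage is also bounded independently of $K$. □

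Indeed, Lemma 3 gives $m(1)\le4/(\gamma N)$.

For an application to feasibility, take zero local costs and $\Phi_k(v)=\sum_s\max(v_s,0)$. If the convexified problem meets the budgets in every scenario, Corollary 8 bounds the expected total violation of the real network independently of $N$.

Theorem 7 also covers coarse trees. If the entries are independent and each is uniform on $M$ equally spaced values in a range of order $N$, the gap is $O(1+\sqrt N/M)$ for fixed $K,S,\Lambda$.

**Theorem 9 (exact order).** Let $K\ge2$ and $\Lambda=1$, and fix any finitely supported law on $\mathbb R^S$. Consider all instances with $N$ agents that satisfy Assumption 1 and whose budgets are i.i.d. with this law and independent of the signals. Let $\Gamma_N$ be the supremum of $J^\star-J^{\rm conv}$ over these instances. Then
$$\tfrac{3}{512}\,m(\sqrt N)\le\Gamma_N\le51\,K^3S^4\,m(\sqrt N).$$
The lower bound needs no private disturbances. If the entries are independent, then $\Gamma_N\asymp\sqrt N\,Q(\sqrt N)$, with constants depending only on $K$ and $S$. □

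Next, let $J^\star_{\rm hard}$ be the least expected local cost subject to $\sum_i g_{i,k}\le b_k$ at every stage and in every realization.

**Theorem 10 (hard constraints).** Let Assumptions 1 and 2 hold. Suppose that $\ell_{i,k}\in[0,1]$, that $b_k\ge\zeta N\mathbf 1$ for some $\zeta>0$, and that every agent always has an admissible *idle* input with zero consumption. Run RR-MPC with $r=\lceil\sqrt N\rceil$ and $\Phi_k(v)=(\tau/\zeta)\max\{0,v_1,\dots,v_S\}$, with two changes.

- Before Step 3, move the fraction $\theta=a/(\zeta N+a)$ of each agent's weight to its idle input. Here $a\ge0$ is the largest current constraint violation of $x$.
- In Step 4, the undecided agents idle.

Then all coupling constraints hold in every realization, and
$$J^{\rm alg}-J^\star_{\rm hard}\le K\big[\varepsilon+S\tau+42\,S^4\tau^3m(\sqrt N)/\zeta\big].\qquad\square$$

Finally, independence can be traded for smoothness. Let $p(\omega,b)$ be the joint probability mass function of the signal and budget sequences, extended by zero to all integer $b$.

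**Theorem 11 (dependent budgets).** Let Assumption 1 hold, with $\ell_{i,k}\in[0,1]$ and $b_k\in\{0,\dots,N\}^S$. Suppose that, for all $j\ge1$ and all $s$,
$$\sum_{\omega,b}\big|p(\omega,b+e_{js})-2p(\omega,b)+p(\omega,b-e_{js})\big|\le(\gamma N)^{-2}.\tag{4}$$
With $r=0$,
$$J^{\rm alg}-J^{\rm conv}\le K\big[\varepsilon+\Lambda S^2+3(1+4\Lambda S)S^5K^4/\gamma^2\big].\qquad\square$$

For example, suppose the budgets are independent of the signals and have probabilities proportional to $f(b/N)$. Here $f$ is any fixed $C^2$ density with compact support in $(0,1)^{KS}$. Then (4) holds for large $N$ with a fixed $\gamma>0$.

**Remark 12.** No constant depends on the sizes of the local sets. Under Assumption 2, the bounds on $J^\star-J^{\rm conv}$ with $\tau=K$ therefore extend to compact local sets and continuous data, provided each agent has an admissible policy. By Carathéodory's theorem, an optimal convexified solution mixes finitely many policies per agent. It suffices to retain the states and inputs that these use, assigning dummy inputs to unreachable state–signal pairs. □

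## 5. EXAMPLES

### 5.1 The Lower Bound in Theorem 9

At stage 0, agent $i$ chooses a sign $u_i\in\{-1,1\}$ and stores it. The signal $\omega_1$ is uniform on $\{-1,1\}^N$. At stage 1, the agent consumes $\frac12(1+\omega_{1,i}u_i)e_s$. For a convex 1-Lipschitz function $W$, take $\Phi_1(v)=W(\frac N2e_s-v)$. All other costs vanish.

Mixing the signs equally gives $J^{\rm conv}\le\mathbb EW(b_1)$. Every actual policy costs $\mathbb EW(b_1-Re_s)$, where $R$ is half the sum of $N$ independent signs and is independent of $b_1$.

We have $\mathbb ER^2=N/4$ and $\mathbb ER^4\le3(\mathbb ER^2)^2$. The Paley–Zygmund inequality gives
$$\mathbb P(|R|\ge\sqrt N/4)\ge3/16.\tag{5}$$
By symmetry and convexity,
$$J^\star-J^{\rm conv}\ge\tfrac12\,\mathbb E\,\Delta_{|R|,s}W(b_1)\ge\tfrac3{32}\,\mathbb E\,\Delta_{\sqrt N/4,s}W(b_1).$$
Taking the supremum over $W$ and $s$, and using $m(\sqrt N)\le16\,m(\sqrt N/4)$, proves the lower bound.

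### 5.2 A Budget Announced One Stage Early

Let $K=2$, $S=1$ and $N=2n$, with $n$ even. Take $n$ agents as in Section 5.1. Each of the other $n$ consumes one unit at stage 1, unless it pays $1/2$ at stage 0 to consume nothing. Let $\Phi_0=0$ and $\Phi_1(v)=\max(v,0)$. Let $b_1$ be uniform on $\{n/2,\dots,3n/2\}$ and independent of the random signs.

If $b_1$ is revealed at stage 1, Corollary 8 applies with $\gamma=1/4$, so the gap is bounded.

Suppose instead that $b_1$ is announced in $\omega_0$, and put $t^*=3n/2-b_1$. Given $b_1$, the convexified cost is at most $t^*/2$. If $t$ actual agents pay, their expected cost is
$$\frac t2+\mathbb E\max(R+t^*-t,0)=\frac{t^*}2+\frac12\mathbb E|R+t^*-t|\ge\frac{t^*}2+\frac12\mathbb E|R|,$$
where $R$ is now half the sum of $n$ signs. By (5), the gap is at least $3\sqrt n/128$.

Both examples concern $J^\star-J^{\rm conv}$. They do not bound $J^{\rm alg}-J^\star$ from below.

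## 6. CONCLUSIONS

For i.i.d. budgets and a fixed horizon and number of resources, one modulus of the budget law determines the order of the worst-case closed-loop gap. Independent entries spread evenly on the scale of the network give a loss independent of $N$. The controller that attains this needs to coordinate its rounding on the current $S$ constraints only. The best powers of $K$ and $S$ remain open.

## APPENDIX: PROOFS

We repeatedly use the identity
$$\Delta_{nr,s}W(b)=\sum_{|t|<n}(n-|t|)\,\Delta_{r,s}W(b+tre_s).\tag{6}$$
It holds for every function $W$ and integer $n\ge1$, and its weights sum to $n^2$.

### A.1 Proof of Lemma 3

For convex $W$, the difference $\Delta_{r,s}W$ is nonnegative and nondecreasing in $r$. The class of test functions is invariant under translations, so (6) gives $m(nr)\le n^2m(r)$.

Now suppose the entries are independent, and condition on all but the $s$-th. As a function of that entry, $W$ has as second derivative a nonnegative measure $W''$ of mass at most 2. Moreover,
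$$\Delta_{r,s}W(b)=\int\max(r-|b_s-a|,0)\,W''(da).$$
This gives $m(r)\le2rQ(r)$. The choice $W(b)=|b_s-a|$ gives $m(r)\ge rQ(r/2)\ge rQ(r)/2$. ∎

### A.2 Proof of Lemma 4

Condition on $\omega_k$ and on the entries of $\sigma_k$ other than the $s$-th. The latter only translate the test function $W$. By (6) and nonnegativity of second differences,
$$\frac1{2r+1}\sum_{|t|\le r}\mathbb E\,\Delta_{1,s}W(b_k+te_s)\le\frac{\mathbb E\,\Delta_{2r,s}W(b_k)}{(2r+1)r}\le\frac{2m(r)}{r^2}.$$
This is the first claim.

Next, introduce the entries of $\sigma_k$ one at a time. Each is symmetric and bounded by $r$, so it increases the expectation of $W$ by at most $m(r)/2$. Applying this to $W_k(\mu,\cdot)$ gives
$$\mathbb E[W_k(\mu,b_k-\sigma_k)\mid\omega_k]\le\mathbb E[W_k(\mu,b_k)\mid\omega_k]+\tfrac12\Lambda Sm(r).$$
Backward induction in (2) yields $\tilde V_k\le V_k+\frac12(K-k)\Lambda Sm(r)$ for $k\ge1$. The second claim follows from (2) at $k=0$. ∎

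### A.3 Proof of Proposition 5

**(i)** Follow an optimal plan before stage $j$, reaching a population $\hat\mu$. At stage $j$, let $x^\pm$ use a minimizer for $W_j(\hat\mu,b_j\mp he_s)$, and continue optimally. The left side of (3), minus $2V_k(\mu)$, equals
$$\mathbb E\big[W_j(\hat\mu,b_j+he_s)-2W_j(\hat\mu,b_j)+W_j(\hat\mu,b_j-he_s)\bigm|H_{k-1}\big].$$
Given $H_{j-1}$ and $\omega_j$, the function $W_j(\hat\mu,\cdot)$ is fixed, and the law of $b_j$ is its law given $\omega_j$. Both facts follow from Assumption 2. The expectation is therefore at most $\Lambda m(h)\le\Lambda m(1)h^2$.

**(ii)** Define $F(y)=\min_{x\in\mathcal X(\mu)}C(x,y)$. This is a finite convex function on the finite-dimensional space of adapted loads. Choose a subgradient $\lambda$ at 0, and put
$$D(y)=F(y)-F(0)-\langle\lambda,y\rangle.$$
Then $D$ is convex and nonnegative, with $D(0)=0$.

*Step 1: one resource at one stage.* Let $v$ be any function of $H_j$ with $|v|\le h$, and set $\theta=(1+v/h)/2\in[0,1]$. With $x^\pm$ from (3), consider
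$$\theta x^++(1-\theta)x^-\qquad\text{and}\qquad(1-\theta)x^++\theta x^-.$$
Both are plans. Before stage $j$ they do not depend on $\theta$, because $x^+=x^-$ there. From stage $j$ on, $\theta$ is known and fixed, and the recursion is affine.

Use the first plan for the load $ve_{js}$ and the second for $-ve_{js}$. In each scenario the cost is jointly convex in plan and load. Adding the two convexity inequalities eliminates $\theta$ and gives
$$F(ve_{js})+F(-ve_{js})\le C(x^+,he_{js})+C(x^-,-he_{js})\le2F(0)+\kappa h^2.$$
Since $D\ge0$, we get $D(ve_{js})\le\kappa h^2$. No regularity of $v$ has been used.

*Step 2: an arbitrary adapted load.* Put $a_j=n(1-\alpha)^{j-k}$ and $h=S\tau n$, so that $S\sum_{j\ge k}a_j\le h$. Suppose $|y_{j,s}|\le a_j$ in every scenario. Write
$$y=\sum_{j,s}\frac{a_j}h\Big(\frac h{a_j}\,y_{j,s}\,e_{js}\Big).$$
The weights sum to at most 1, and each load in parentheses is covered by Step 1. Hence
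$$0\le D(y)\le\kappa(S\tau n)^2.\tag{7}$$

*Step 3: additional agents as a load.* Let $\mathcal X^0(\nu)$ be the set of plans from $\nu$ for the recursion without the inflow $\alpha q$. We claim that
$$\mathcal X(\mu+\nu)=\mathcal X(\mu)+\mathcal X^0(\nu),\qquad\mathcal X^0(\nu+\nu')=\mathcal X^0(\nu)+\mathcal X^0(\nu').\tag{8}$$
The inclusions from right to left follow from linearity. Conversely, a plan defines adapted input probabilities at each state by normalization; choose them arbitrarily at states of zero mass. Apply these probabilities separately to the two initial populations, assigning any inflow to the first. By induction on the stage, the two resulting plans sum to the given one.

It follows from (8) that
$$V_k(\mu+\nu)=\min_{x\in\mathcal X^0(\nu)}\Big\{\mathbb E\Big[\sum_{j\ge k}\ell(x_j)\Bigm|H_{k-1}\Big]+F(g(x))\Big\}.$$
Define $\psi(\nu)$ by the same minimum with $\langle\lambda,g(x)\rangle$ in place of $F(g(x))$. It is positively homogeneous, and it is additive by (8). Thus it is linear.

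A plan in $\mathcal X^0(\nu)$ has mass $(1-\alpha)^{j-k}|\nu|\le a_j$ at stage $j$. Therefore (7) applies to $y=g(x)$ for every such plan. Taking minima and using $F(0)=V_k(\mu)$ completes the proof. ∎

### A.4 Proof of Proposition 6

Consider a population with unit mass per agent. Replace the part $\bar\nu$ belonging to a set of at most $n$ agents by a random part $\nu$ of the same mass, with mean $\bar\nu$. Let $\mu$ be the unchanged part. The two inequalities of Proposition 5(ii) give
$$\mathbb EV_{k+1}(\mu+\nu)\le V_{k+1}(\mu)+\psi(\bar\nu)+\kappa(S\tau n)^2\le V_{k+1}(\mu+\bar\nu)+\kappa(S\tau n)^2.\tag{9}$$

Given the earlier iterations, each iteration of ROUND changes $Tx+\alpha q$ in this way, with $n=S+1\le2S$. It also preserves the expectation of $\ell(x)$. Summing over the $N$ iterations proves (i).

For (ii), reveal the inputs and next states one agent at a time. They are independent across agents, so (9) applies $N$ times with $n=1$. ∎

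### A.5 Proof of Theorem 7

The restricted problem satisfies Assumption 2. By Proposition 5(i), its value functions $\tilde V_1,\dots,\tilde V_K$ have reserve constant $\kappa=\Lambda\tilde m(1)$.

ROUND leaves the current penalty unchanged. In Step 4, at most $S$ agents sample an input, so the total consumption changes by at most $S^2$ in $\|\cdot\|_1$. Let $c_k$ be the actual cost of stage $k$. Proposition 6 gives
$$\mathbb E[c_k+\tilde V_{k+1}(\mu_{k+1})]\le\mathbb E\tilde W_k(\mu_k,b_k)+\delta,\qquad\delta=\varepsilon+\Lambda S^2+5\kappa S^4\tau^2N.\tag{10}$$
For $k\ge1$, Jensen's inequality gives
$$\mathbb E\tilde W_k(\mu_k,b_k)\le\mathbb E\tilde W_k(\mu_k,b_k-\sigma_k)=\mathbb E\tilde V_k(\mu_k).$$
Summing (10) over $k$ yields $J^{\rm alg}\le\mathbb E\tilde W_0(\mu_0,b_0)+K\delta$. For $r=0$, this is the claim.

For $r=\lceil\sqrt N\rceil$, Lemma 4 and $N\le r^2$ give
$$J^{\rm alg}-J^{\rm conv}\le K\Big[\varepsilon+\Lambda S^2+\Lambda m(r)\big(\tfrac S2+10S^4\tau^2\big)\Big].$$
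Finally, $m(r)\le m(2\sqrt N)\le4m(\sqrt N)$. ∎

### A.6 Proof of the Upper Bound in Theorem 9

Take $\varepsilon=0$ and $\tau=K$. It suffices to replace the term $S^2$ in (10) by $9S^3m(\sqrt N)$.

Given $b_k$, let $D(y)$ be $\Phi_k(y-b_k)$ minus a supporting affine function at $y=0$. Then $D$ is convex and nonnegative, with $D(0)=0$. On $[-2N,2N]^S$,
$$D(y)\le\frac1S\sum_sD(Sy_se_s)\le\frac1S\sum_s\big[D(2SNe_s)+D(-2SNe_s)\big]=:M.$$
All budgets, including $b_0$, have the same law. Hence $\mathbb EM\le m(2SN)\le9S^2N\,m(\sqrt N)$ by Lemma 3.

Let $y,y'\in[0,N]^S$ be the total consumptions before and after Step 4, so that $\|y'-y\|_\infty\le S$. If they differ, extend the segment from $y$ through $y'$ by a further sup-norm distance $N$. Its endpoint lies in $[-2N,2N]^S$, so convexity gives $D(y')-D(y)\le SM/N$.

Step 4 preserves the conditional mean, so the affine part contributes nothing in expectation. The expected penalty therefore increases by at most $9S^3m(\sqrt N)$. ∎

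### A.7 Proof of Theorem 10

Define $G$ as in Proposition 6, using $\tilde V_{k+1}$. Costs and consumptions are nonnegative, and the penalties are nondecreasing. By (8), removing mass from a mixed input cannot increase $G$. Adding mass $t$ that idles now and at all later stages costs at most $t\sum_{j<K}(1-\alpha)^j\le t\tau$. Thus moving mass $t$ to idle inputs increases $G$ by at most $t\tau$.

The first modification restores the current constraints. Indeed, $b_{k,s}\ge\zeta N$ implies
$$(1-\theta)g_s(x)\le(1-\theta)(b_{k,s}+a)\le b_{k,s}.$$
It moves mass at most $\theta N\le a/\zeta$. Hence $G$ increases by at most $\tau a/\zeta$, which is exactly the penalty removed.

ROUND preserves feasibility. Idling the undecided agents also preserves it, and costs at most $S\tau$. So (10) holds with $S\tau$ in place of $\Lambda S^2$, and with $\Lambda=\tau/\zeta$. The rest of A.5 is unchanged. Since $J^{\rm conv}\le J^\star\le J^\star_{\rm hard}$, the claim follows. ∎

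### A.8 Proof of Theorem 11

Take $\alpha=0$. Fix $k\ge1$, a history $H=H_{k-1}$, and a population with $|\mu|\le N$. Let $p_H$ be the conditional mass function of the remaining signals and budgets. Let $\Delta_{js}$ denote the unit second difference in $b_{j,s}$, and set
$$\beta_H=\sum_{j\ge k}\sum_s\|\Delta_{js}p_H\|_1.$$
By (4), $\mathbb E\beta_H\le KS/(\gamma N)^2$.

Take an optimal plan $x$ from $\mu$. Extend it causally to all integer budget sequences, using arbitrary mixed inputs at histories of probability zero. Let $c(\omega,b)$ be its total cost along a sequence. The plans
$$x^\pm(\omega,b)=x(\omega,b\mp he_{js})$$
coincide before stage $j$. They obey the recursion, because the local data do not depend on $b$. Moreover, $C(x^\pm,\pm he_{js})=\mathbb E[c(\omega,b\mp he_{js})\mid H]$.

By (6) and summation by parts, the excess in (3) equals
$$\sum_{|t|<h}(h-|t|)\sum_{\omega,b}c(\omega,b+te_{js})\,\Delta_{js}p_H(\omega,b).$$
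The signed measure $\Delta_{js}p_H$ has total mass zero, and all budget entries in its support lie in $[-1,N+1]$. On this support, for fixed $t$, the local costs vary by at most $NK$. Each coordinate of each penalty argument varies by at most $2N+2\le4N$. So $c(\omega,b+te_{js})$ has oscillation at most $NK(1+4\Lambda S)$.

It follows that $V_k$ has reserve constant
$$\kappa_H=\tfrac12NK(1+4\Lambda S)\beta_H.$$
Propositions 5(ii) and 6 do not use Assumption 2. Therefore (10) holds for $r=0$, with $\kappa$ replaced by $\mathbb E\kappa_{H_k}\le K^2S(1+4\Lambda S)/(2\gamma^2N)$. Summing over $k$ proves the theorem. ∎
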